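\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\m}{\mathfrak{m}}

\title{Trainability of Shallow ReLU Networks by Gaussian Rescaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Shin and Karniadakis on the trainability of shallow rectified linear unit (ReLU) networks.
The theorem determines the probability that a random network has enough active neurons on a ball, and bounds their expected number.
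A neuron is dead exactly when one scalar, the offset of its kink, is at least the radius of the ball.
A single rescaling of a Gaussian integral gives the density of this offset, and both the formula and the bound are read off from it.
No spherical coordinates, surface areas or gamma function inequalities are used.
We also prove from first principles the companion result that over-parameterization is necessary and sufficient for interpolation by (stochastic) gradient descent, whose sufficiency half was originally obtained by citation.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

The training of a ReLU network usually starts from random parameters, for instance those of \citet{he2015}.
A random neuron may vanish on the whole input domain.
In a shallow network such a neuron receives no gradient, so the usable width can be smaller than the nominal one.
For the analogous effect in deep networks, see \citep{lu2020,rister2020}.

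\citet{shin2020} quantified this loss.
Their main theorem gives the exact probability that at least $m$ out of $n$ neurons are active on a ball in $\R^d$, together with a lower bound on the mean number of active neurons.
Their proof identifies the dead neurons with a spherical cap and integrates over the cap in $d$ angular coordinates.
It then inserts the formula for the area of a sphere, and quotes from \citet{leopardi2007} a bound on the ratio of two such areas.
One can shorten the text by quoting the area of a cap \citep{li2011} and an inequality for the gamma function \citep{wendel1948}, but this moves the work into the references.
We know of no later proof of the theorem.

The case $d=1$ suggests a more direct route.
Consider fitting $|x|$ on $[-1,1]$ with two neurons, both of which are needed.
The neuron $\max\{wx+b,0\}$ is dead when $-b/|w|\ge1$.
For independent standard normal $w$ and $b$, this ratio is a Cauchy variable.
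Each neuron is therefore dead with probability $1/4$, and training fails with probability at least $7/16$.
\citet{steinwart2019} computed the probabilities of neuron states in one dimension from such ratio distributions, and his work is the closest in method to ours; see also \citep{sahs2020}.
In higher dimensions, the offset $-b/\|\w\|$ appears in the work of \citet{jin2023} on implicit bias, and \citet{vardi2021} detect dead neurons by the Cauchy--Schwarz inequality.

We prove the whole theorem by working with this offset.
\begin{itemize}
\item We write the density of the offset as a Gaussian average and rescale the weight vector.
This replaces the geometry of the cap and the surface integral.
\item The same line shows that the constant in the formula is $\E\|\w\|/\sqrt{2\pi}$.
The quoted bound on surface areas is then replaced by $\E\|\w\|\le\sqrt d$.
\item As a supplement, we prove both halves of the over-parameterization theorem of \citet{shin2020} without quoting a convergence theorem.
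Its numerical hypothesis is relaxed by a factor $\sqrt d$.
\end{itemize}
The probabilistic ingredients are classical.
Up to scale, the offset has Student's distribution, and conditioning on the denominator is a textbook way to derive that law \citep[cf.][]{fisher1925}.
Bounding a ratio of gamma functions through $\E\|\w\|\le\sqrt d$ is folklore, and is a probabilistic form of the argument of \citet{wendel1948}.
Our contribution is to combine them so that one computation yields the entire trainability theorem.

Section~\ref{sec:setup} fixes the notation, section~\ref{sec:trainability} states and discusses the two theorems, and section~\ref{sec:conclusion} concludes.
Appendix~\ref{app:main} contains the complete proof of the main theorem, and Appendix~\ref{app:overpara} that of the supplement.

\section{Mathematical Setup}
\label{sec:setup}

Let $\phi(t)=\max\{t,0\}$.
A shallow ReLU network of width $n$ is a function
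\[
\N(\x;\bt)=\sum_{j=1}^n a_j\,\phi(\w_j^T\x+b_j)+a_{n+1}.
\]
Its inputs lie in $B_r(0)=\{\x\in\R^d:\|\x\|\le r\}$, where $d\ge1$ and $r>0$.
We write $\bv_j=(\w_j,b_j)$, $\bm V=(\bv_1,\dots,\bv_n)$, $\ba=(a_1,\dots,a_{n+1})$ and $\bt=(\bm V,\ba)$.
The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

\subsection{Initialization of the Hidden Layer}

The vectors $\bv_j$ are independent copies of a vector $\bv=(\w,b)$ with one of the following laws:
\begin{align}
\text{(without bias)}\quad
&\w\sim N(0,\sigma^2\bm I_d)\quad\text{or}\quad\w\sim\mathrm{Unif}(\mathbb S^{d-1}),\qquad b=0,
\label{init-nobias}\\
\text{(with bias)}\quad
&\bv\sim N(0,\sigma^2\bm I_{d+1})\quad\text{or}\quad\bv\sim\mathrm{Unif}(\mathbb S^{d}).
\label{init-bias}
\end{align}
Here $\sigma>0$ is fixed.
These are the `normal' and `unit hypersphere' schemes of \citet{shin2020}.
A separate variance for the bias is treated after Theorem~\ref{thm:main}.

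\subsection{Dead and Active Neurons}

The neuron $\x\mapsto\phi(\w^T\x+b)$ is \emph{dead} if it is constant on $B_r(0)$, and \emph{active} otherwise.
The number of neurons that are active at the initialization is denoted by $\m_1$.
It does not depend on the output layer, and in particular not on the number of outputs.

\section{Trainability of Shallow ReLU Networks}
\label{sec:trainability}

\subsection{The Trainability Formula}

The following notion and theorem are from section~3.1 of \citet{shin2020}.

\begin{definition}
Suppose a learning task needs $m$ active neurons.
An initialized network is \emph{trainable} for the task if $\m_1\ge m$, and its \emph{trainability} is $\Pr(\m_1\ge m)$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $n\ge m$, and put
\[
\alpha_r=\tan^{-1}(1/r),\qquad
\hat p_d(r)=\frac{1}{\sqrt\pi}\frac{\Gamma((d+1)/2)}{\Gamma(d/2)}\int_0^{\alpha_r}(\sin u)^{d-1}\,du .
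\]
\begin{itemize}
\item Under either initialization without bias \eqref{init-nobias}, the network is trainable almost surely.
\item Under either initialization with bias \eqref{init-bias},
\begin{gather}
\Pr(\m_1\ge m)=\sum_{j=m}^n\binom nj\bigl(1-\hat p_d(r)\bigr)^j\,\hat p_d(r)^{\,n-j},
\label{eq:formula}\\
\E[\m_1]\ge n\Bigl(1-\sqrt{\frac{d}{2\pi}}\;\alpha_r(\sin\alpha_r)^{d-1}\Bigr).
\label{eq:mean}
\end{gather}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\textbf{Remark:}
The `normal' scheme of \citet{shin2020} allows the bias its own variance $\sigma_b^2$, but their formula and its proof are for $\sigma_b=\sigma$.
The general case needs no new argument.
By \eqref{eq:dead} below, a neuron with parameters $(\sigma\w,\sigma_b b)$ is dead exactly when $-b/\|\w\|\ge r\sigma/\sigma_b$.
So the theorem holds for every $\sigma_b>0$ once $r$ is replaced by $r\sigma/\sigma_b$.

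\subsection{Over-parameterization}

We turn to the interpolation of $N=m+1$ data $(\x_i,y_i)\in B_r(0)\times\R$ with distinct inputs, where $m\ge1$.
Both layers are trained by
\begin{equation}
\label{eq:sgd}
\bt^{(k+1)}=\bt^{(k)}-\eta_k\sum_{i=1}^N D^{(k)}_{ii}\,\nabla_{\bt}\,\ell\bigl(\N(\x_i;\bt^{(k)}),y_i\bigr),
\end{equation}
where $\ell$ is the loss and $\phi'(0)$ is given any value in $[0,1]$.
The diagonal matrices $D^{(k)}$ have entries in $[0,1]$ and mean $\bm I/N$, and are independent of each other and of $\bt^{(0)}$.
Gradient descent is the case $D^{(k)}=\bm I/N$.
For stochastic gradient descent with uniformly sampled mini-batches, $D^{(k)}_{ii}$ is the share of datum $i$ in the $k$-th batch.
Training \emph{succeeds} if some iterate, or some limit point of the iterates, interpolates the data.

For sufficiency we must specify the loss and the output layer, which the original statement leaves open.
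We use the squared loss and assume, for a constant $\kappa$ not depending on $n$, that
\begin{equation}
\label{init-out}
\ba^{(0)}\text{ is independent of }\bm V^{(0)},\qquad
\E\bigl[\ba^{(0)}(\ba^{(0)})^T\bigr]\preceq\frac{\kappa}{n}\bm I .
\end{equation}
The He and the unit hypersphere initializations, with or without bias, satisfy this with $\kappa=2$.

\begin{theorem}
\label{thm:overpara}
Let $0<\delta<1$, and let the hidden layer be initialized with bias \eqref{init-bias}.
\begin{itemize}
\item \emph{(Necessity.)}
Suppose that every network interpolating the data has at least $m$ active neurons, and that
\begin{equation}
\label{eq:hyp}
1-(1-\delta)^{1/m}<\frac{(\sin\alpha_r)^d}{\pi\sqrt d}.
\end{equation}
If $n<N$, then training succeeds with probability less than $1-\delta$, for any loss and any learning rates.
\item \emph{(Sufficiency.)}
Suppose that $\ell(\hat y,y)=(\hat y-y)^2$ and that \eqref{init-out} holds.
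For every sufficiently small $\gamma>0$ there is an $n_0$ with the following property.
If $n\ge n_0$ and $\eta_k=\gamma/(2n)$, then with probability at least $1-\delta$ the iterates converge to a parameter that interpolates the data.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:overpara}.
\end{proof}

\citet{shin2020} assume \eqref{eq:hyp} with $\pi d$ in the denominator, which is more restrictive.
For sufficiency they appeal to \citet{du2019}, \citet{liliang2018} and \citet{oymak2020}.
As in those works, sufficiency means that every large enough width will do.
The threshold has to depend on $\delta$, because all $n$ neurons are dead with probability $\hat p_d(r)^n>0$.

\textbf{Remark:}
Convergence at large width is well known, and we do not try to match the explicit widths in the literature.
We borrow from \citet{nguyen2021} the idea of following only the outputs of the hidden layer, which he used for full-batch gradient descent.
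Confining the stochastic iterates to a ball by a stopping argument follows \citet{oymak2019}, and the use of kinks to prove that a Gram matrix is nonsingular follows \citet{du2019}.
For other treatments of the stochastic case, see \citep{polaczyk2022,jin2023}.

\section{Conclusion}
\label{sec:conclusion}

On a ball, the state of a ReLU neuron is decided by the scalar $-b/\|\w\|$.
The shape of its density gives the trainability formula, and the height of the density at zero gives the bound on the mean number of active neurons.
A lower bound on the same height shows that over-parameterization is necessary.
The results of \citet{shin2020} on deeper networks and on data-dependent initialization are separate statements, which we have not revisited.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Almost surely $\w\ne0$.
The values of $\w^T\x+b$ on $B_r(0)$ then fill the nondegenerate interval $[\,b-r\|\w\|,\ b+r\|\w\|\,]$, and $\phi$ is constant there exactly when the right endpoint is at most $0$.
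Hence
\begin{equation}
\label{eq:dead}
\text{the neuron is dead}\iff T:=-b/\|\w\|\ge r .
\end{equation}
Without bias, $T=0$, so all $n$ neurons are active.

With bias, we may take $(\w,b)\sim N(0,\bm I_{d+1})$.
Indeed, both laws in \eqref{init-bias} arise by multiplying this vector by a positive scalar, which does not change $T$.
Given $\w$, the variable $T$ is centered normal with variance $\|\w\|^{-2}$.
Averaging over $\w$, we find that $T$ has the even density
\begin{equation}
\label{eq:density}
f(t)=(2\pi)^{-\frac{d+1}2}\int_{\R^d}\|\w\|\,e^{-(1+t^2)\|\w\|^2/2}\,d\w
=c_d\,(1+t^2)^{-\frac{d+1}2},
\qquad c_d:=\frac{\E\|\w\|}{\sqrt{2\pi}},
\end{equation}
where the second equality is the rescaling $\w\mapsto\w/\sqrt{1+t^2}$.
Substituting $t=\cot u$ gives
\begin{equation}
\label{eq:tail}
\Pr(T\ge\cot\alpha)=c_d\int_0^{\alpha}(\sin u)^{d-1}\,du,\qquad 0<\alpha\le\pi/2 .
\end{equation}
At $\alpha=\pi/2$, the left side is $1/2$ and the integral is Euler's beta integral $\frac12B(\frac d2,\frac12)$.
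Thus $c_d=\Gamma(\frac{d+1}2)/\bigl(\sqrt\pi\,\Gamma(\frac d2)\bigr)$.
At $\alpha=\alpha_r$, \eqref{eq:tail} now says that a neuron is dead with probability $\hat p_d(r)$.
The neurons are independent, so $\m_1$ is binomial with parameters $n$ and $1-\hat p_d(r)$, which proves \eqref{eq:formula}.

Finally, $\E\|\w\|\le(\E\|\w\|^2)^{1/2}=\sqrt d$, and $\sin u\le\sin\alpha_r$ on $[0,\alpha_r]$.
So \eqref{eq:tail} gives $\hat p_d(r)\le\sqrt{d/(2\pi)}\,\alpha_r(\sin\alpha_r)^{d-1}$.
Since $\E[\m_1]=n(1-\hat p_d(r))$, this proves \eqref{eq:mean}.
\end{proof}

\section{Proof of Theorem~\ref{thm:overpara}}
\label{app:overpara}

\begin{proof}[Proof of necessity]
For standard normal $\w$, the inequality $\|\w\|\ge d^{-1/2}\sum_i|w_i|$ gives $\E\|\w\|\ge\sqrt{2d/\pi}$, that is, $c_d\ge\sqrt d/\pi$.
By \eqref{eq:tail} and \eqref{eq:hyp},
\[
\hat p_d(r)\ge\frac{\sqrt d}{\pi}\int_0^{\alpha_r}(\sin u)^{d-1}\cos u\,du
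=\frac{(\sin\alpha_r)^d}{\pi\sqrt d}>1-(1-\delta)^{1/m}.
\]
Since $\Pr(T=r)=0$, a neuron that is dead at the initialization almost surely has $\w_j^T\x+b_j<0$ on all of $B_r(0)$.
The gradient with respect to $\bv_j$ then vanishes, whatever the other parameters are.
So $\bv_j$ never moves, and the neuron is dead at every iterate and every limit point.
Success therefore requires $\m_1\ge m$.
This has probability $0$ if $n<m$, and probability $(1-\hat p_d(r))^m<1-\delta$ if $n=m$.
\end{proof}

\begin{proof}[Proof of sufficiency]
Put $\z_i=(\x_i,1)$, $R^2=\sum_i\|\z_i\|^2$ and $\psi(\bv)=(\phi(\bv^T\z_i))_{i=1}^N$.
Let $F=F(\bm V)$ be the $N\times(n+1)$ matrix with columns $\psi(\bv_1),\dots,\psi(\bv_n),\bm 1$.
The vector of residuals is $\be=F\ba-\y$, where $\y=(y_i)_{i=1}^N$.
As $\phi$ is $1$-Lipschitz,
\begin{equation}
\label{eq:lip}
\|F(\bm V)-F(\bm V')\|\le R\,\|\bm V-\bm V'\| .
\end{equation}

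\emph{The Gram matrix.}
We claim that $K=\E[\psi(\bv)\psi(\bv)^T]$ is positive definite.
If $\bm u^TK\bm u=0$, then the continuous function $\bm u^T\psi$ vanishes on the support of the law of $\bv$.
That support contains the unit sphere, so by homogeneity $\bm u^T\psi\equiv0$.
Choose $\w$ outside finitely many hyperplanes, so that the numbers $\w^T\x_i$ are distinct.
The slope of $b\mapsto\bm u^T\psi(\w,b)$ jumps by $u_i$ at $b=-\w^T\x_i$, and hence $\bm u=0$.
Let $0<\lambda\le\Lambda$ be the extreme eigenvalues of $K$, and fix $0<\gamma\le\lambda/(N\Lambda^2)$.

\emph{The initial point.}
At the initialization, $FF^T-\bm1\bm1^T$ is a sum of $n$ independent copies of a square-integrable matrix with mean $K$.
Moreover, \eqref{init-out} gives $\E\|\ba\|^2\le2\kappa$ and $\E\|F\ba\|^2\le\frac\kappa n\E\|F\|^2\le\kappa(\operatorname{tr}K+N)$.
By Markov's inequality there is an $M$, independent of $n$, such that $\bt^{(0)}$ satisfies
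\begin{equation}
\label{eq:good}
\|\ba\|+\|\be\|+\sqrt n\,\bigl\|\tfrac1nFF^T-K\bigr\|\le M
\end{equation}
with probability at least $1-\delta/2$.
From now on we condition on such a $\bt^{(0)}$.
The constants in $O(\cdot)$ depend only on $M$, $K$, $\gamma$ and the data.

\emph{One step.}
By \eqref{eq:good}, $\|F\|^2=\operatorname{tr}(FF^T)=O(n)$ at $\bt^{(0)}$.
Together with \eqref{eq:lip} and \eqref{eq:good}, this shows that at every $\bt$ with $\|\bt-\bt^{(0)}\|\le1$,
\[
\|\ba\|=O(1),\qquad \|F\|=O(\sqrt n),\qquad \|\be\|=O(\sqrt n),\qquad \tfrac1nFF^T=K+O(n^{-1/2}).
\]
A step of \eqref{eq:sgd} from such a point, with batch matrix $D$, leads to
\[
\ba^+=\ba-\frac\gamma nF^TD\be,\qquad
\bv_j^+=\bv_j-\frac\gamma n\,a_j\sum_{i=1}^N D_{ii}\,e_i\,\phi'(\bv_j^T\z_i)\,\z_i .
\]
Thus $\|\ba^+-\ba\|\le\frac\gamma n\|F\|\|\be\|$ and $\|\bm V^+-\bm V\|\le\frac\gamma nR\|\ba\|\|\be\|$, so that
\begin{equation}
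\label{eq:move}
\|\bt^+-\bt\|\le Cn^{-1/2}\|\be\|\qquad\text{with } C=O(1).
\end{equation}
In particular $\|\ba^+\|=O(1)$.
By \eqref{eq:lip} and \eqref{eq:move}, the new residual is
\[
\be^+=\be-\frac\gamma nFF^TD\be+(F^+-F)\ba^+=(\bm I-\gamma KD)\be+O\bigl(n^{-1/2}\|\be\|\bigr).
\]
Since $\E D=\bm I/N$ and $\|D\be\|\le\|\be\|$,
\[
\E_D\|(\bm I-\gamma KD)\be\|^2
\le\Bigl(1-\frac{2\gamma\lambda}N+\gamma^2\Lambda^2\Bigr)\|\be\|^2
\le\Bigl(1-\frac{\gamma\lambda}N\Bigr)\|\be\|^2 .
\]
By the Cauchy--Schwarz inequality, for all large $n$ we obtain
\begin{equation}
\label{eq:contract}
\E_D\|\be^+\|\le q\|\be\|,\qquad q:=1-\frac{\gamma\lambda}{4N}<1 .
\end{equation}

\emph{The whole path.}
Let $\tau\le\infty$ be the first $k$ with $\|\bt^{(k)}-\bt^{(0)}\|>1$, and let $S=\sum_{k<\tau}\|\be^{(k)}\|$.
The iterate $\bt^{(k)}$ and the event $\{k<\tau\}$ are determined before $D^{(k)}$ is drawn.
Hence \eqref{eq:contract} gives, by induction, $\E\bigl[\|\be^{(k)}\|\,1_{\{k<\tau\}}\bigr]\le q^kM$, and so $\E S\le M/(1-q)$.
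By \eqref{eq:move}, the path up to time $\tau$ has length at most $Cn^{-1/2}S$.
Therefore, for all large $n$,
\[
\Pr(\tau<\infty)\le\Pr\bigl(Cn^{-1/2}S>1\bigr)\le\frac{CM}{(1-q)\sqrt n}\le\frac\delta2 .
\]
On the event $\{\tau=\infty\}$, almost surely $\sum_k\|\be^{(k)}\|=S<\infty$.
Then the path has finite length and the residuals tend to zero, so $\bt^{(k)}$ converges to an interpolating parameter.
Including the event that \eqref{eq:good} fails, the probability of failure is at most $\delta$.
\end{proof}

\end{document}
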